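# How Many Particles Are Needed to Predict Like a Bayesian?

Claude

*Autonomous unpublished manuscript*

Perturbed Bayesian inference replaces the posterior distribution on \(\mathbb R^d\) by a distribution with \(N\) atoms, where \(N\) does not grow with the sample size. We determine what such a replacement costs in sequential prediction. Over models whose log-likelihood is concave and Lipschitz in the parameter, the worst-case regret of the best \(N\)-particle method after \(T\) observations behaves as follows: (i) it is of order \(\sqrt T\) when \(N\le d\); (ii) it is of order \(\log T\) when \(N\ge d+1\); and (iii) in the latter case the coefficient of \(\log T\) is
\[
\frac{d}{2\,(1-N^{-2/d})},
\]
up to a bounded factor that tends to one as \(d\to\infty\), uniformly in \(N\). The upper bound rests on a sharp quantization theorem for log-concave distributions.

**Keywords:** particle methods, online prediction, minimax regret, quantization

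## 1 Introduction

When observations arrive in a stream, a posterior distribution is often used to forecast the next one. Bayesian forecasts come with a guarantee that requires no assumption on how the data are produced. Their cumulative logarithmic loss exceeds that of the best parameter value by \(O(d\log T)\), on every sequence. This matters in applications such as fraud detection, where the data may react to the forecasts.

Gerber and Heine (2018) proposed to replace the posterior by a perturbed posterior distribution (PPD) with a fixed number \(N\) of atoms. A PPD is not meant to approximate the posterior. It is meant to retain one of its properties, namely concentration on the Kullback–Leibler minimizer at nearly the parametric rate. Gerber and Heine prove this for \(N\ge K^d\), with \(K\ge2\) depending on the model.

This raises the question of whether a fixed number of atoms can also retain the predictive guarantee, and if so, how many are needed. We show that the logarithmic rate needs exactly \(d+1\) atoms, while a coefficient of order \(d\) needs exponentially many.

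### 1.1 Summary of the main results

Let \(\mathcal R_T(N)\) be the minimax regret of \(N\)-particle methods in the least favourable model with a concave Lipschitz log-likelihood, and let
\[
\rho_{N,d}=1-N^{-2/d}.
\]

**Property 1.** If \(N\le d\) then \(\sqrt{T/3}\le\mathcal R_T(N)\le\sqrt T\).

**Property 2.** If \(N\ge d+1\) then every limit point of \(\mathcal R_T(N)/\log T\) lies between \(d/(2\rho_{N,d})\) and \(d/(2c_d\rho_{N,d})\). Here \(c_d\in(0,1]\) depends only on \(d\), and \(c_d\to1\).

**Property 3.** If \(N\ge d+1\), any log-concave distribution on \(\mathbb R^d\) can be split into \(N\) parts whose barycentres retain a fraction \(c_d\rho_{N,d}\) of its variance in every direction.

Thus \(d\) particles do no better than one, up to a constant. In high dimension, \(2^d\) particles lose a factor \(4/3\) relative to the classical Bayesian coefficient \(d/2\).

These results concern the size of the support. The lower bounds allow unlimited computation. The algorithm behind the upper bound revisits past observations, so it does not have the bounded cost per observation of perturbed Bayesian inference.

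### 1.2 Related approaches

The two extreme cases are well understood. For \(N=1\) the problem is online convex optimization, whose regret is of order \(\sqrt T\) (Zinkevich, 2003; Abernethy et al., 2008). With unrestricted support, Bayesian prediction has logarithmic regret, with coefficient \(d/2\) in smooth models (Clarke and Barron, 1990; Kakade and Ng, 2005). Recent work studies fast rates for approximate posteriors (Ohn, 2026) and Monte Carlo implementations of the Bayesian forecast (Di Gennaro et al., 2026). We know of no earlier characterization of the regret for a fixed \(N>1\).

Two papers are closest to ours. Grünwald and Kotłowski (2010) show, in misspecified one-parameter exponential families, that plug-in forecasts miss the Bayesian coefficient and that a small variance correction restores it. Saad and Blanchard (2022) show that, against a fixed data sequence, averaging two randomly drawn experts from a finite set gives fast rates, because their disagreement pays for a second-order term. We use this mechanism too, and Proposition 3 is its direct analogue. Bubeck et al. (2020) study a different multi-point game, in which several points are scored by their smallest loss.

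The number \(N^{-2/d}\) is the Gaussian distortion–rate function. Random spherical codes attain this mean squared error for non-Gaussian sources as well (Lapidoth, 1997). Property 3 is a matrix inequality, and it remains sharp down to \(N=d+1\), the smallest value for which the barycentres can have a nonsingular covariance. Covariance loss in Frobenius norm, for bounded vectors, is studied by Boedihardjo et al. (2021) and Jain et al. (2022).

### 1.3 Set-up and preliminaries

Let \(\mathcal M=\{f_\theta,\ \theta\in\mathbb R^d\}\) be a model. In regression, an observation is \(y=(z,x)\) and \(f_\theta(y)\) is the density of \(z\) given \(x\). For an arbitrary sequence \((y_t)_{t\ge1}\) we write \(\ell_t(\theta)=-\log f_\theta(y_t)\).

**Definition 1.** An *\(N\)-particle method* maps \(y_1,\dots,y_{t-1}\) to a probability measure \(\mu_t\) on \(\mathbb R^d\) with at most \(N\) atoms. Its regret, and the minimax regret, are
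\[
R_T(\theta)=\sum_{t=1}^T\Big\{-\log\int e^{-\ell_t}\,d\mu_t-\ell_t(\theta)\Big\},
\qquad
\mathcal R_T(N,\mathcal M)=\inf_{\text{methods}}\ \sup_{y_1,\dots,y_T}\ \sup_{\|\theta\|\le1}R_T(\theta).
\]

For each value of its random seed, perturbed Bayesian inference is such a method, with \(\mu_t\) the PPD at time \(t-1\).

### 1.4 Additional notation and outline of the paper

We write \(\|\cdot\|\) for the Euclidean norm, \(\preceq\) for the order on symmetric matrices, and \(1{:}N=\{1,\dots,N\}\). Section 2 defines the algorithm, Section 3 states the results and Section 4 concludes. The proofs are in the Supplementary Material, which follows the references.

## 2 Quantized Bayesian prediction

**Algorithm 1.** *Input:* \(N\), \(\rho\in(0,1]\), \(\varepsilon\in(0,1)\) and \(v>0\).

Let \(\alpha=1-\varepsilon\), \(\beta=\alpha^4\rho\) and \(h_t=vt^{-1-\varepsilon}\). For each \(t\ge1\):

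1. Let \(U_t(\theta)=\|\theta\|^2/(2v)+\beta\sum_{s<t}\ell_s(\theta)\).
2. Let \(V_t(\vartheta)=\min_\theta\{U_t(\theta)+\|\theta-\vartheta\|^2/(2h_t)\}\), and let \(p_t(\vartheta)\) be the minimizer.
3. Let \(\vartheta\) have density proportional to \(e^{-V_t}\), and let \(\Theta=p_t(\vartheta)\) and \(m=\mathbb E\Theta\).
4. Couple \(\vartheta\) with an index \(I\in1{:}N\) such that \(\operatorname{Cov}(\mathbb E[\vartheta|I])\succeq\rho\operatorname{Cov}(\vartheta)\).
5. Let \(\mu_t\) be the law of \(m+\alpha(\mathbb E[\Theta|I]-m)\).

The random variables only serve to define \(\mu_t\), which is a deterministic function of the past data.

### 2.1 Algorithm description

To second order, the loss of a mixture \(\mu\) is \(\mathbb E_\mu\ell-\frac12\operatorname{Var}_\mu\ell\). For convex \(\ell\), replacing parts of a distribution by their barycentres can only lower the first term, but it keeps only a fraction \(\rho\) of the variance. Line 1 compensates for this by raising the likelihood to a power \(\beta\approx\rho\), which multiplies the regret by about \(1/\rho\).

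The shrinkage on Line 5 leaves room for the remainder terms. The Moreau envelope on Line 2 smooths the tempered posterior at a scale close to \(t^{-1/2}\). This yields the coefficient \(d/2\), rather than \(d\), without any differentiability.

### 2.2 Condition on the quantizer

**Condition C1.** Every random vector \(X\) in \(\mathbb R^d\) with a log-concave density can be coupled with an index \(I\in1{:}N\) such that \(\operatorname{Cov}(\mathbb E[X|I])\succeq\rho\operatorname{Cov}(X)\).

This is a condition on \((N,d,\rho)\), and it makes Line 4 feasible for convex losses. It fails for every \(\rho>0\) when \(N\le d\).

## 3 Regret results

### 3.1 Assumptions

**Assumption A1.** For every \(y\), the function \(\theta\mapsto-\log f_\theta(y)\) is convex and 1-Lipschitz on \(\mathbb R^d\).

Logistic and linear quantile regression satisfy A1 when the covariates have norm at most one. We let \(\mathcal R_T(N)\) be the supremum of \(\mathcal R_T(N,\mathcal M)\) over models satisfying A1.

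The lower bounds use the regression models
\[
\mathcal M_k:\qquad f_\theta(z,x)\propto\exp(-\|z-x\theta\|_\infty),\qquad z\in\mathbb R^k,
\]
where \(x\) is a \(k\times d\) matrix whose rows have norm at most one. They satisfy A1. Up to scaling, \(\mathcal M_1\) is the linear median regression model of Gerber and Heine (2018, Section 4.2).

### 3.2 Minimax regret of particle methods

**Theorem 1.** *There are constants \(c_d\in(0,1]\), with \(c_d\to1\) as \(d\to\infty\), such that for all \(d\ge1\) and \(N\ge d+1\),*
\[
\frac{d}{2\rho_{N,d}}\le\liminf_{T\to\infty}\frac{\mathcal R_T(N,\mathcal M_N)}{\log T}\le\limsup_{T\to\infty}\frac{\mathcal R_T(N)}{\log T}\le\frac{d}{2c_d\,\rho_{N,d}}.
\]

Letting first \(T\) and then \(d\) tend to infinity gives the following coefficients, each up to a factor \(1+o(1)\).

| Number of particles | Coefficient of \(\log T\) |
|---|---|
| \(N=d+1\) | \(d^2/(4\log d)\) |
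| \(N>d\) and \(\log N=o(d)\) | \(d^2/(4\log N)\) |
| \(N=K^d\) | \(\frac d2\cdot\frac{K^2}{K^2-1}\) |

In particular, the coefficient is asymptotic to \(d/2\) if and only if \(N^{1/d}\to\infty\). The next result shows that the condition \(N\ge d+1\) cannot be relaxed.

**Theorem 2.** *For \(N\le d\) and \(T\ge1\), we have \(\sqrt{T/3}\le\mathcal R_T(N,\mathcal M_1)\le\mathcal R_T(N)\le\sqrt T\).*

### 3.3 Quantization and the regret of Algorithm 1

The upper bound in Theorem 1 combines the next two results.

**Theorem 3.** *There are constants \(c_d\in(0,1]\), with \(c_d\to1\), such that C1 holds with \(\rho=c_d\rho_{N,d}\) for all \(N\ge d+1\).*

No \(\rho>\rho_{N,d}\) is possible, as Gaussian \(X\) shows (Fact F5 below).

**Proposition 1.** *Assume A1 and C1, and let \(\varepsilon\in(0,1)\). There are \(v>0\) and \(C<\infty\), depending only on \((d,\rho,\varepsilon)\), such that Algorithm 1 satisfies*
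\[
R_T(\theta)\le\frac{1+\varepsilon}{(1-\varepsilon)^4}\,\frac{d}{2\rho}\,\log(T+1)+C(1+\|\theta\|^2)\tag{1}
\]
*for every data sequence, every \(T\ge1\) and every \(\theta\in\mathbb R^d\).*

### 3.4 Median regression, randomization and multi-modality

The model \(\mathcal M_N\) depends on \(N\), but the need for exponentially many particles already arises in median regression.

**Proposition 2.** *For \(N\ge2\), we have \(\liminf_{T\to\infty}\mathcal R_T(N,\mathcal M_1)/\log T\ge d^2/(1000\log N)\).*

By Theorem 1, this is the correct order for \(d+1\le N\le2^d\).

By conditioning on the seed, all the lower bounds extend to randomized methods when \(y_t\) may depend on \(\mu_t\). If the data cannot react to the particles, two random particles are enough in expectation.

**Proposition 3.** *Assume A1, and let \(N\ge2\) and \(\rho=1-1/N\). Replace Lines 4–5 by letting \(\mu_t\) be the empirical measure of \(N\) independent copies of \(m+\alpha(\Theta-m)\). Then \(\mathbb E R_T(\theta)\) satisfies (1) for every fixed data sequence.*

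**Remark 1.** Without convexity, no finite \(N\) guarantees sublinear regret. Take \(N+1\) disjoint balls of radius \(r\le1/2\), with centres \(c_j\) in the unit ball. Consider a binary response with covariate \(j\) and success probability \(\frac14\exp\{(r-\|\theta-c_j\|)_+\}\). At each time, present a success for a ball that contains no particle. The regret against the most frequently chosen centre is at least \(rT/(N+1)\).

## 4 Conclusion

A fixed finite support is compatible with logarithmic regret on every data sequence precisely when it may contain \(d+1\) points. Beyond that threshold, its cost is governed by the Gaussian distortion–rate function.

Two questions remain open. The first is the exact coefficient for fixed \(d\), where our bounds differ by the factor \(c_d\). The second is whether the same regret can be reached at a bounded cost per observation.

# Supplementary Material: Proofs

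## S1 Standard facts

A random vector is *isotropic* if it is centred with identity covariance. In F1 and F2, \(X\) is isotropic and log-concave in \(\mathbb R^d\).

- **F1** (Lovász and Vempala, 2007, Section 5). For a unit vector \(w\), the variable \(S=\langle X,w\rangle\) has density at most 1, \(\mathbb P(S\ge0)\ge1/e\), and \(\mathbb P(|S|>r)\le e^{1-r}\).
- **F2** (Guédon and Milman, 2011). For \(\delta\in(0,1)\), \(\mathbb P(|\|X\|-\sqrt d|\ge\delta\sqrt d)\le C\exp(-c\delta^3\sqrt d)\), with absolute constants \(C,c>0\).
- **F3** (Strassen, 1965). If \(X\) and \(X'\) are integrable and \(\mathbb E\varphi(X')\le\mathbb E\varphi(X)\) for all convex \(\varphi\), they can be coupled so that \(\mathbb E[X|X']=X'\).
- **F4** (Brascamp and Lieb, 1976). If \(\vartheta\) has density proportional to \(e^{-V}\) and \(V\) is \(\tau^{-2}\)-strongly convex, then \(\operatorname{Var}F(\vartheta)\le\tau^2\mathbb E\|\nabla F(\vartheta)\|^2\) for locally Lipschitz \(F\).
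- **F5** (Gaussian distortion–rate bound; Cover and Thomas, 2006, Chapter 10). For standard Gaussian \(Z\) in \(\mathbb R^d\) and any \(c_1,\dots,c_N\), \(\mathbb E\min_n\|Z-c_n\|^2\ge dN^{-2/d}\).

## S2 Preliminary results

### S2.1 A one-step expansion

Let \(\vartheta\) be as in F4, let \(\Theta\in\mathbb R^d\) be a 1-Lipschitz function of \(\vartheta\), and let \(m=\mathbb E\Theta\). Given \(\sigma\)-fields \(\mathcal G\subset\mathcal H\) and \(\alpha,\beta\in(0,1]\), let \(\Theta'=m+\alpha(\mathbb E[\Theta|\mathcal H]-m)\).

Let \(\ell\) be convex and 1-Lipschitz, with \(\ell(m)=0\) and with subgradient \(g\) at \(m\). Define
\[
A=\langle g,\Theta-m\rangle,\quad B=\ell(\Theta)-A\ge0,\quad A'=\alpha\mathbb E[A|\mathcal H],\quad\Delta=\mathbb EA^2+\mathbb EB.
\]

**Lemma S1.** *There are \(C,\tau_0>0\), depending only on \(d\), such that for \(\tau\le\tau_0\),*
\[
\beta^{-1}\log\mathbb Ee^{-\beta\ell(\Theta)}\le-\mathbb EB+\tfrac\beta2\mathbb EA^2+C\sqrt\tau\,\Delta,\tag{S.1}
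\]
\[
\mathbb E\log\mathbb E[e^{-\ell(\Theta')}|\mathcal G]\ge-\alpha\mathbb EB+\tfrac12\mathbb E\operatorname{Var}(A'|\mathcal G)-C\sqrt\tau\,\Delta.\tag{S.2}
\]

*Proof.* We first bound some moments. By F4, \(\mathbb EA^2\le\tau^2\) and \(\mathbb EB^2\le4\mathbb E\|\Theta-m\|^2\le4d\tau^2\). Since \(B\) is a 2-Lipschitz function of \(\vartheta\), F4 applied to \(B^{3/2}\) gives
\[
\mathbb EB^3\le(\mathbb EB^{3/2})^2+9\tau^2\mathbb EB\le(\mathbb EB^2+9\tau^2)\,\mathbb EB\le C\tau^2\mathbb EB.
\]
Hence \(\mathbb EB^2\le(\mathbb EB\,\mathbb EB^3)^{1/2}\le C\tau\mathbb EB\).

Next let \(\chi=A^2e^{|A|}\), which is square integrable because \(\vartheta\) has Gaussian tails. Both \(A^2e^{2|A|}\) and \((d\chi/dA)^2\) are at most \(C(A^2+\chi^2)\). By F4 and Cauchy–Schwarz,
\[
\mathbb E\chi^2\le\mathbb EA^2\,\mathbb E[A^2e^{2|A|}]+\tau^2\mathbb E(d\chi/dA)^2\le C\tau^2(\mathbb EA^2+\mathbb E\chi^2).
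\]
For small \(\tau\) this gives \(\mathbb E\chi^2\le C\tau^2\mathbb EA^2\), and so \(\mathbb E[|A|\chi]\le C\tau\mathbb EA^2\). Altogether,
\[
\mathbb E[|A|^3e^{|A|}]+\mathbb EB^2+\mathbb EB^3+(\mathbb EA^2\,\mathbb EB^2)^{1/2}\le C\sqrt\tau\,\Delta.\tag{S.3}
\]

To obtain (S.1), apply \(e^{-x}\le1-x+x^2/2+x_-^3e^{x_-}\) to \(x=\beta(A+B)\), noting that \(x_-\le\beta|A|\). Then use \(\mathbb EA=0\), (S.3) and \(\log(1+x)\le x\).

For (S.2), we use that any \(W\) with a finite third moment satisfies
\[
\log\mathbb Ee^{-W}\ge-\mathbb EW+\tfrac12\operatorname{Var}W-\mathbb E|W-\mathbb EW|^3.\tag{S.4}
\]
Indeed, for centred \(W\) we have \(\mathbb Ee^{-W}\ge1+x\) with \(x=(\mathbb EW^2/2-\mathbb E|W|^3/6)_+\). Moreover \(\log(1+x)\ge x-x^{3/2}\) and \(x^{3/2}\le\mathbb E|W|^3/2\).

By convexity, \(B'=\ell(\Theta')-A'\) satisfies \(0\le B'\le\alpha\mathbb E[B|\mathcal H]\). By Jensen's inequality, the absolute moments of \(A'\) and \(B'\) are at most those of \(A\) and \(B\). Apply (S.4) to \(W=A'+B'\) conditionally on \(\mathcal G\), and take expectations. We have
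\[
\mathbb EW\le\alpha\mathbb EB,\qquad\mathbb E\operatorname{Var}(W|\mathcal G)\ge\mathbb E\operatorname{Var}(A'|\mathcal G)-2(\mathbb EA^2\,\mathbb EB^2)^{1/2},
\]
and the cubic term is at most \(32(\mathbb E|A|^3+\mathbb EB^3)\). Now (S.3) gives (S.2). ∎

### S2.2 A random comparator

Call a 1-Lipschitz function \(\ell\) *admissible* for \(\mathcal M\) if there are an observation \(y\) and a constant \(c\) such that \(-\log f_\theta(y)\ge\ell(\theta)+c\) for all \(\theta\), with equality on the unit ball. Against comparators in that ball, the regret computed with admissible losses is a lower bound on the true regret.

A maximum of \(k\) affine functions with slopes of norm at most one is admissible for \(\mathcal M_k\). To see this, write it as \(\max_i(a_i-\langle x_i,\theta\rangle)\) and take \(z_i=a_i+c\), with \(c\) so large that every \(z_i\ge1\).

Fix \(K>0\) and \(\varepsilon\in(0,1)\), and let \(t_0=\lceil T^\varepsilon\rceil\). Let \((\xi_t)\) be independent and uniform on \(\{-1,1\}^d\), and define
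\[
m_t=\sum_{t_0\le s<t}\frac Ks\,\xi_s,\qquad u=\lim_{t\to\infty}m_t,\qquad\sigma_t^2=\sum_{s\ge t}\frac{K^2}{s^2}\sim\frac{K^2}t.
\]
For \(t\ge t_0\), the vector \(u-m_t\) is independent of \((\xi_s)_{s<t}\). Its covariance is \(\sigma_t^2I_d\), it is sub-Gaussian with variance proxy \(\sigma_t^2\), and
\[
\mathbb E\langle\xi_t,u-m_t\rangle=Kd/t.\tag{S.5}
\]

**Lemma S2.** *Suppose that, for every \(\varepsilon\) and against every method, admissible losses \(\ell_{t_0},\dots,\ell_T\) can be chosen sequentially, after zero losses at earlier times, so that*
\[
\mathbb E\Big[-\log\int e^{-\ell_t}d\mu_t-\ell_t(u)\Big]\ge\frac{\gamma-o(1)}t,
\]
*where \(o(1)\to0\) as \(t\to\infty\), uniformly in \(T\) and in the method. Then \(\liminf_T\mathcal R_T(N,\mathcal M)/\log T\ge\gamma\).*

*Proof.* The expected regret against \(u\) is at least \((\gamma-o(1))(1-\varepsilon)\log T\). Projecting \(u\) on the unit ball changes the regret by at most \(T(\|u\|-1)_+\le T\|u\|^q\), for any \(q\ge1\). This has mean \(O(Tt_0^{-q/2})\), which tends to zero when \(q>2/\varepsilon\). Bound the expectation by the supremum and let \(\varepsilon\to0\). ∎

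## S3 Proof of Theorem 1

The upper bound follows from Theorem 3 and Proposition 1 by letting \(\varepsilon\to0\).

For the lower bound, we use Lemma S2 with \(\rho=\rho_{N,d}\), \(a=1/(3\sqrt d)\) and \(K=1/(a\rho)\). Write the atoms of \(\mu_t\) as \(m_t+b_n\), \(n\in1{:}N\), and let \(\bar b_n\) be the projection of \(b_n\) on the ball of radius \(6d\). Define
\[
\ell_t(m_t+b)=-a\langle\xi_t,b\rangle+a^2\phi(b),\qquad\phi(b)=\max_n\Big\{\langle\bar b_n,b\rangle-\frac{\|\bar b_n\|^2}2\Big\}.
\]
Thus \(\phi\) is the maximum of the tangent planes to \(\|b\|^2/2\) at the projected particles. The slopes of \(\ell_t\) have norm at most \(a\sqrt d+6da^2=1\), so \(\ell_t\) is admissible for \(\mathcal M_N\). Expectations below are conditional on the past.

*Loss of the method.* We have
\[
\log\mathbb Ee^{a\langle\xi_t,b_n\rangle}\le\min(a^2\|b_n\|^2/2,\ \|b_n\|/3).
\]
If \(\|b_n\|\le6d\), then \(a^2\phi(b_n)\ge a^2\|b_n\|^2/2\). Otherwise \(a^2\phi(b_n)\ge3da^2\|b_n\|=\|b_n\|/3\). In both cases \(\mathbb Ee^{-\ell_t(m_t+b_n)}\le1\). By Jensen's inequality, the expected loss of \(\mu_t\) is nonnegative.

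*Loss of the comparator.* Note that \(2\phi(b)=\|b\|^2-\min_n\|b-\bar b_n\|^2\). By Lindeberg's theorem, \((u-m_t)/\sigma_t\) converges in law to a standard Gaussian vector. The second moments agree, so the convergence also holds in the 2-Wasserstein distance. Since the distance to a set is 1-Lipschitz, F5 gives
\[
\mathbb E\min_n\|u-m_t-\bar b_n\|^2\ge d\sigma_t^2\,(N^{-2/d}-o(1)),
\]
uniformly in \(\bar b_1,\dots,\bar b_N\). Together with (S.5), this yields
\[
\mathbb E\ell_t(u)\le-\frac{aKd}t+\frac{a^2d\sigma_t^2}2(\rho+o(1))=-\frac1t\Big(\frac d{2\rho}-o(1)\Big).
\]
Lemma S2 completes the proof. ∎

## S4 Proof of Theorem 2

Projected online gradient descent on the unit ball, started at zero with step \(T^{-1/2}\), uses one particle and has regret at most \(\sqrt T\) (Zinkevich, 2003).

For the lower bound we adapt the orthogonality argument of Abernethy et al. (2008). Since \(N\le d\), there is a unit vector \(x_t\) such that \(\langle x_t,\cdot\rangle\) is constant on the support of \(\mu_t\). Let \(z_t\) be an independent uniform sign, and let \(\ell_t(\theta)=|z_t-\langle x_t,\theta\rangle|\). The expected loss of \(\mu_t\) is at least 1.

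The best parameter in the unit ball has total loss \(T-\|S_T\|\), where \(S_t=\sum_{s\le t}z_sx_s\). We have \(\mathbb E\|S_t\|^2=t\) and \(\mathbb E\|S_{t+1}\|^4\le\mathbb E\|S_t\|^4+6t+1\), so \(\mathbb E\|S_T\|^4\le3T^2\). Hölder's inequality gives
\[
\mathbb E\|S_T\|\ge(\mathbb E\|S_T\|^2)^{3/2}(\mathbb E\|S_T\|^4)^{-1/2}\ge\sqrt{T/3}.\qquad∎
\]

## S5 Proof of Theorem 3

By affine invariance we may assume that \(X\) is isotropic. Let \(\nu\) be its law, and let \(\Phi\) be the set of convex functions \(\varphi\ge0\) with \(\varphi(0)=0\).

By F3, it is enough to find a centred measure \(\mu\), with at most \(N\) atoms and covariance at least \(\rho I_d\), such that \(\int\varphi\,d\mu\le\mathbb E\varphi(X)\) for all \(\varphi\in\Phi\). Other convex functions differ from these by an affine term.

We claim that every \(\varphi\in\Phi\) satisfies
\[
\varphi(x)\le40\|x\|\,\mathbb E\varphi(X),\qquad\|x\|\le1/10.\tag{S.6}
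\]
If \(\|x\|=1/10\), then \(\varphi\ge\varphi(x)\) on a half-space whose boundary contains \(x\). By F1 this half-space has probability at least \(1/e-1/10>1/4\), which gives (S.6). Smaller \(x\) follow by convexity.

By (S.6), we may take \(\mu\) uniform on the vertices of a centred regular simplex of circumradius \(1/40\). So C1 always holds with \(\rho=1/(1600d)\).

It remains to show that, for each \(\delta\in(0,1/10)\) and all large \(d\), C1 holds with \(\rho=(1-7\delta)\rho_{N,d}\) for every \(N\ge d+1\). All estimates below are uniform in \(\nu\) and in the stated range of \(N\).

### S5.1 The case \(N\ge d^{5/\delta}\)

Here we construct \(I\) directly. Let \(n=\lfloor N/d^2\rfloor-1\ge N/(2d^2)\). Let \(\mathbf u=(u_1,\dots,u_n)\) consist of independent uniform unit vectors, independent of \(X\), and let \(u_0=0\).

Let \(G\) be the event \(|\|X\|-\sqrt d|\le\delta\sqrt d\). On \(G\), let \(J\) be the first maximizer of \(\langle u_j,X\rangle\) over \(j\in1{:}n\). Off \(G\), let \(J=0\).

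The variable \(S=\max_{j\in1:n}\langle u_j,X\rangle/\|X\|\) is independent of \(X\). On \(G\),
\[
u_J=S\,X/\|X\|+(1-S^2)^{1/2}\,u',
\]
where, given \((X,S)\), the vector \(u'\) is uniform on the unit sphere of \(X^\perp\). For a unit vector \(w\), F1 and F2 give \(\mathbb E[\langle X,w\rangle^2;G]=1-o(1)\). Hence, for large \(d\),
\[
\mathbb E[\langle X,w\rangle\langle u_J,w\rangle]\ge\frac{(1-o(1))\,\mathbb ES}{(1+\delta)\sqrt d},\qquad
\mathbb E\langle u_J,w\rangle^2\le\frac{\mathbb ES^2}{(1-\delta)^2d}+\frac{1-\mathbb ES^2}{d-1}\le\frac1{(1-\delta)^2d}.
\]
Let \(\Gamma(\mathbf u)\) be the covariance of \(\mathbb E[X|J]\) for fixed \(\mathbf u\). Since \(u_J\) is a function of \((J,\mathbf u)\), Cauchy–Schwarz gives
\[
\mathbb E\Gamma(\mathbf u)\succeq(1-5\delta)(\mathbb ES)^2I_d.
\]

To bound \(\mathbb ES\), define \(s\in(0,1)\) by \((1-s^2)^{d/2}=d^5/N\). By concavity of \(x\mapsto1-e^{-x}\),
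\[
s^2\ge1-N^{-2(1-\delta)/d}\ge(1-\delta)\rho_{N,d}\ge1/(2d).
\]
A spherical cap has at least the area of its base, and the unit sphere has at most \(2d\) times the area of its equatorial disc. So \(\mathbb P(\langle u_1,w\rangle\ge s)\ge d^4/(2N)\), and \(\mathbb P(S<s)\le e^{-d^2/4}\). Thus \(\mathbb ES\ge(1-o(1))s\), and
\[
\mathbb E\Gamma(\mathbf u)\succeq(1-7\delta)\rho_{N,d}I_d.
\]

By Carathéodory's theorem, \(\mathbb E\Gamma(\mathbf u)\) is a convex combination of at most \(d(d+1)/2+1\le d^2\) values of \(\Gamma\). Select one of the corresponding codebooks \(\mathbf u\) with these weights, independently of \(X\), and let \(I\) record the codebook and \(J\). Then \(I\) takes at most \(d^2(n+1)\le N\) values, and \(\operatorname{Cov}(\mathbb E[X|I])=\mathbb E\Gamma(\mathbf u)\).

### S5.2 The case \(d+1\le N\le d^{5/\delta}\)

We can no longer spend a factor \(d^2\) on mixing codebooks. Instead we place the atoms along orthonormal bases and use a soft covering argument in the spirit of Wyner (1975). Let
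\[
k=\lfloor(N-1)/d\rfloor,\qquad n=kd\ge N/2,\qquad\lambda^2=2(1-3\delta)\log n,\qquad s=\lambda^2/d.
\]
Call a quantity *small* if it is at most \(Cd^{-c}\), with \(C,c>0\) depending only on \(\delta\). A small quantity multiplied by a fixed power of \(\lambda\) is small.

Let \(u_1,\dots,u_n\) be the columns of \(k\) independent Haar orthogonal matrices. Let \(g_i=r_iu_i\), where the \(r_i>0\) are independent of each other and of the matrices, and \(r_i^2/s\sim\chi_d^2\). Each \(g_i\) has law \(\mathcal N(0,sI_d)\). With \(G=\{x:\|x\|^2\le(1+\delta)d\}\), define
\[
q_i(x)=e^{\langle g_i,x\rangle-s\|x\|^2/2}\,\mathbf 1_G(x),\qquad H=\frac1n\sum_iq_i,\qquad\bar q_i=\frac{q_i}{\max(1,H)}.
\]
Then \(n^{-1}\sum_i\bar q_i\le1\), and \(\nu(G^c)\) is small by F2.

**Step 1: \(\mathbb E(H(x)-1)_+\) is small, uniformly in \(x\).** We may assume that \(x\in G\), so that \(\mathbb Eq_i(x)=1\).

For \(i\ne j\) we have \(\mathbb E[q_i(x)q_j(x)]\le1\). For columns of different matrices this follows from independence. Within one matrix it is the inequality for orthogonal features of Choromanski et al. (2021), which can be seen as follows. The function \(\psi(r^2)=\mathbb Ee^{r\langle u_1,x\rangle}\) is a power series in \(r^2\) with nonnegative coefficients, so \(\psi\) is convex. For independent uniform unit vectors \(u,u'\), rotation invariance and Jensen's inequality give
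\[
\mathbb Ee^{\langle g_i+g_j,x\rangle}=\mathbb E\psi(r_i^2+r_j^2)\le\mathbb E\psi(r_i^2+r_j^2+2r_ir_j\langle u,u'\rangle)=e^{s\|x\|^2}.
\]

Let \(q_i'=q_i\mathbf 1\{q_i\le n^{1-\delta}\}\) and \(H'=n^{-1}\sum_iq_i'\), all evaluated at \(x\). Under the probability tilted by \(q_i\), the variable \(\log q_i\) is \(\mathcal N(b/2,b)\), with \(b=s\|x\|^2\le2(1-2\delta)\log n\). Hence \(\gamma:=\mathbb E(q_i-q_i')\le n^{-\delta^2/4}\). It follows that
\[
\mathbb E(H'-1)^2\le(n^{-\delta}+1)-2(1-\gamma)+1=n^{-\delta}+2\gamma.
\]
So \(\mathbb E|H-1|\le\gamma+(n^{-\delta}+2\gamma)^{1/2}\), which is small.

**Step 2: the mass and first moment of \(q_i\nu\).** Let \(X'\) be an independent copy of \(X\), let \(Q=\langle X,X'\rangle\), and let \(E=\{X\in G,\ X'\in G\}\). Since \(s\sqrt d\) is small, F1 applied conditionally on \(X'\) gives
\[
\mathbb E[|Q|^je^{s|Q|};E]\le Cd^{j/2},\qquad j=1,3.
\]
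Also \(\mathbb EQ^2=d\) and \(\mathbb E[Q;E]=\|\mathbb E[X;X\notin G]\|^2\le\nu(G^c)\).

For \(x,x'\in G\) we have \(\mathbb E[q_i(x)q_i(x')]=e^{s\langle x,x'\rangle}\) and \(\mathbb E[g_iq_i(x)]=sx\). Expanding the exponential,
\[
\mathbb E\Big(\int q_i\,d\nu-1\Big)^2=\mathbb E[e^{sQ};E]-2\nu(G)+1\le\nu(G^c)^2+Cs\sqrt d,
\]
\[
\begin{aligned}
\mathbb E\Big\|\int xq_i\,d\nu-g_i\Big\|^2&=\mathbb E[Qe^{sQ};E]-2s\,\mathbb E[\|X\|^2;X\in G]+sd\\
&\le\nu(G^c)+2s\,\mathbb E[\|X\|^2;X\notin G]+Cs^2d^{3/2}.
\end{aligned}
\]
Both bounds are small, since \(\mathbb E\|X\|^4\le Cd^2\). So is \(\mathbb E\|g_i-\lambda u_i\|\le\sqrt{2s}\).

**Step 3: passing to \(\bar q_i\).** Let \(D_i=q_i-\bar q_i\in[0,q_i]\). Since \(n^{-1}\sum_iD_i=(H-1)_+\), symmetry and Step 1 show that \(\mathbb E\int D_i\,d\nu\) is small.

For each unit vector \(w\), split the integral of \(\langle x,w\rangle D_i\) at \(|\langle x,w\rangle|=r\). Then F1 and Cauchy–Schwarz give
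\[
\Big\|\int xD_i\,d\nu\Big\|\le r\int D_i\,d\nu+Ce^{-r/4}\Big(\int q_i^2\,d\nu\Big)^{1/2}.
\]
As \(\mathbb E\int q_i^2\,d\nu\le n^2\), the right-hand side has small expectation for \(r=8\log n\).

Let \(w_i\) and \(b_i\) be the mass and barycentre of \(\bar q_i\nu\). We have shown that \(\mathbb E[\,|w_i-1|+\|w_ib_i-\lambda u_i\|\,]\) is small. By Markov's inequality, there are a small \(\eta\) and a realization in which all but at most \(\eta n\) indices satisfy
\[
w_i\ge1-\eta,\qquad\|b_i-\lambda u_i\|\le\eta.
\]
Fix this realization. Call these indices good and the others bad.

**Step 4: the measure \(\mu\).** Define \(\mu\) as follows.

- For each good \(i\), put mass \((1-\delta)/n\) at \((1-\delta)\lambda u_i\).
- For each bad \(i\), put mass \(100\lambda^2/n\) at \(u_i/10\).
- Put the remaining mass \(w_0\ge\delta-100\lambda^2\eta\ge\delta/2\) at the point \(b_0\) that makes \(\mu\) centred.

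There are at most \(n+1\le N\) atoms. Each of the first \(n\) contributes to the mean a multiple of \(u_i\) of norm at most \(10\lambda^2/n\). By orthogonality within each matrix, \(w_0\|b_0\|\le10\lambda^2/\sqrt d\). In particular \(\|b_0\|\le1/10\) for large \(d\).

Since \(\sum_iu_iu_i^\top=kI_d\) and \(\rho_{N,d}\le2\log(N)/d\),
\[
\operatorname{Cov}(\mu)\succeq(1-\delta)^3\frac{\lambda^2}dI_d\succeq(1-7\delta)\rho_{N,d}I_d.
\]

Finally, let \(\varphi\in\Phi\). For good \(i\), convexity and (S.6) give
\[
\varphi((1-\delta)\lambda u_i)\le(1-\delta)\varphi(b_i)+\delta\varphi\Big(\frac{1-\delta}\delta(\lambda u_i-b_i)\Big)\le\varphi(b_i)+40\eta\,\mathbb E\varphi(X).
\]
By Jensen's inequality,
\[
\frac{1-\eta}n\sum_{i\text{ good}}\varphi(b_i)\le\frac1n\sum_i\int\varphi\,\bar q_i\,d\nu\le\mathbb E\varphi(X).
\]
Applying (S.6) to the other atoms, we obtain
\[
\int\varphi\,d\mu\le\Big(\frac{1-\delta}{1-\eta}+40\eta+400\lambda^2\eta+\frac{400\lambda^2}{\sqrt d}\Big)\mathbb E\varphi(X)\le\mathbb E\varphi(X)
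\]
for large \(d\). This completes the proof. ∎

## S6 Proofs of Propositions 1–3

### S6.1 Proof of Proposition 1

Fix \(t\) and write \(h=h_t\le v\). We use four standard properties of the Moreau envelope of the \(v^{-1}\)-strongly convex function \(U_t\):

- \(V_t\) is \((v+h)^{-1}\)-strongly convex;
- \(p_t\) is 1-Lipschitz;
- \(\nabla V_t(\vartheta)=(\vartheta-p_t(\vartheta))/h\);
- \(\nabla V_t\) is \(h^{-1}\)-Lipschitz.

Thus Line 4 is feasible. Lemma S1 applies with \(\tau^2=2v\), \(\ell=\ell_t-\ell_t(m)\), \(\mathcal H=\sigma(I)\) and trivial \(\mathcal G\).

*One step.* For any \(a\in\mathbb R^d\),
\[
V_t(\vartheta-a)\le V_t(\vartheta)-\langle a,\nabla V_t(\vartheta)\rangle+\|a\|^2/(2h).
\]
Exponentiating and integrating gives \(\mathbb Ee^{\langle a,\nabla V_t(\vartheta)\rangle}\le e^{\|a\|^2/(2h)}\). Hence \(\nabla V_t(\vartheta)\) is centred, with covariance at most \(h^{-1}I_d\). It follows that \(\mathbb E\vartheta=m\) and \(\|A-\langle g,\vartheta-m\rangle\|_{L^2}\le\sqrt h\).

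Line 4 then gives \(\sqrt\rho\,\|A\|_{L^2}\le\|\mathbb E[A|I]\|_{L^2}+2\sqrt h\). Using \((x+y)^2\le x^2/\alpha+y^2/\varepsilon\), we get
\[
\operatorname{Var}A'\ge\alpha^3\rho\,\mathbb EA^2-4h/\varepsilon.\tag{S.7}
\]
Subtracting (S.1) from (S.2), and recalling that \(\beta=\alpha^4\rho\), we obtain
\[
\log\int e^{-\ell_t}d\mu_t-\frac1\beta\log\mathbb Ee^{-\beta\ell_t(\Theta)}\ge\Big(\frac{\varepsilon\alpha^3\rho}2-2C\sqrt\tau\Big)\Delta-\frac{2h}\varepsilon\ge-\frac{2h}\varepsilon,\tag{S.8}
\]
provided that \(v\) is small enough in terms of \((d,\rho,\varepsilon)\).

*Summation.* Let \(Z_t=\int e^{-V_t}\). The function minimized on Line 2 is \(h^{-1}\)-strongly convex, and \(h_{t+1}\le h\). Writing \(p=p_t(\vartheta)\), we therefore have
\[
V_{t+1}(\vartheta)\ge V_t(\vartheta)+\min_\theta\Big\{\frac{\|\theta-p\|^2}{2h}+\beta\ell_t(\theta)\Big\}\ge V_t(\vartheta)+\beta\ell_t(p)-\frac{\beta^2h}2.
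\]
Hence \(Z_{t+1}/Z_t\le e^{\beta^2h/2}\,\mathbb Ee^{-\beta\ell_t(\Theta)}\). Together with (S.8), this gives
\[
-\log\int e^{-\ell_t}d\mu_t\le\frac1\beta\log\frac{Z_t}{Z_{t+1}}+\frac{3h_t}\varepsilon.
\]
We have \(Z_1=(4\pi v)^{d/2}\) and, for every \(\theta\), \(Z_{T+1}\ge(2\pi h_{T+1})^{d/2}e^{-U_{T+1}(\theta)}\). Summing over \(t\),
\[
R_T(\theta)\le\frac d{2\beta}\log\big(2(T+1)^{1+\varepsilon}\big)+\frac{\|\theta\|^2}{2v\beta}+\frac3\varepsilon\sum_{t\ge1}h_t.
\]
The series converges, which proves (1). ∎

### S6.2 Proof of Proposition 2

We use Lemma S2 with \(a=1/(8N\sqrt d)\) and \(aK=d/(204\log N)\). Write the atoms of \(\mu_t\) as \(m_t+b_n\), with \(b_n=\|b_n\|w_n\) and \(\|w_n\|=1\). Let
\[
r_n=\min(\|b_n\|,1),\qquad\bar r=4\sigma_t\sqrt{\log N},\qquad\kappa_n=8Na^2r_n\mathbf 1\{r_n\ge\bar r\}\le a.
\]
With probability \(1/2\), choose
\[
\ell_t(m_t+b)=a\,(|1-\langle\xi_t,b\rangle|-1).
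\]
Otherwise draw \(n\in1{:}N\) and a sign uniformly, and choose
\[
\ell_t(m_t+b)=\kappa_n\,(|r_n/2\pm\langle w_n,b\rangle|-r_n/2).
\]
These draws are independent of \((\xi_s)\). Both types of loss are admissible for \(\mathcal M_1\). Expectations below are conditional on the past.

*Loss of the method.* For \(z\in[0,1]\) and \(x\in\mathbb R\),
\[
\frac12\sum_\pm e^{z-|z\pm x|}=\cosh(|x|\wedge z)\,e^{-(|x|-z)_+}\le(|x|\wedge z)^2+e^{-(|x|-z)_+}.
\]
Consider atom \(j\). For either type of loss, the first term on the right has mean at most \(a^2r_j^2\), and the second is at most 1.

With probability \(1/(2N)\), the loss is of the second type with \(n=j\). If also \(r_j\ge\bar r\), the second term is then at most \(e^{-4Na^2r_j^2}\le1-2Na^2r_j^2\). Hence
\[
\mathbb Ee^{-\ell_t(m_t+b_j)}\le1+a^2r_j^2\mathbf 1\{r_j<\bar r\}\le1+a^2\bar r^2.
\]
By Jensen's inequality, the expected loss of \(\mu_t\) is at least \(-16a^2\sigma_t^2\log N\).

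*Loss of the comparator.* Let \(b=u-m_t\). The first type of loss equals \(-a\langle\xi_t,b\rangle+2a(\langle\xi_t,b\rangle-1)_+\). By (S.5) and \(\mathbb E\|b\|^4=O(t^{-2})\), its mean is \(-aKd/t+O(t^{-2})\).

By the sub-Gaussian tail bound, the second type has mean
\[
\kappa_n\,\mathbb E(|\langle w_n,b\rangle|-r_n/2)_+\le3\kappa_n\sigma_te^{-r_n^2/(8\sigma_t^2)}\le48a^2\sigma_t^2.
\]
The last step uses \(r_ne^{-r_n^2/(16\sigma_t^2)}\le2\sigma_t\), and \(e^{-r_n^2/(16\sigma_t^2)}\le1/N\) for \(r_n\ge\bar r\).

Since \(24\le35\log N\), the expected regret at time \(t\) is at least
\[
\frac{aKd}{2t}-51a^2\sigma_t^2\log N-O(t^{-2})=\frac1t\Big(\frac{d^2}{816\log N}-o(1)\Big).
\]
Lemma S2 completes the proof. ∎

### S6.3 Proof of Proposition 3

Let \(\vartheta^1,\dots,\vartheta^N\) be the independent draws that define \(\mu_t\), and let \(J\) be uniform on \(1{:}N\) and independent of them. Apply Lemma S1 with \(\vartheta=\vartheta^J\), \(\mathcal G=\sigma(\vartheta^1,\dots,\vartheta^N)\) and \(\mathcal H=\sigma(\mathcal G,J)\).

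The law of \(\Theta'\) given \(\mathcal G\) is \(\mu_t\), and
\[
\mathbb E\operatorname{Var}(A'|\mathcal G)=\alpha^2(1-1/N)\,\mathbb EA^2\ge\alpha^3\rho\,\mathbb EA^2.
\]
This replaces (S.7), so (S.8) holds in expectation. The numbers \(Z_t\) do not depend on the draws, and the summation in Section S6.1 is unchanged. ∎
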